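# The contact problem in Lagrangian systems with redundant constraints, singular mass matrix and Coulomb's friction: exact conditions for all loads

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrangian systems; redundant constraints; singular mass matrix; Coulomb's friction; Painlevé paradox; complementarity problem.

## Abstract

This article studies the acceleration and the contact forces, at a given instant, of a Lagrangian system with bilateral and unilateral sliding contacts. The friction bounds of Blumentals, Brogliato and Bertails-Descoubes for this problem are only sufficient, and they need independent constraints and an invertible mass matrix. We remove both rank assumptions and obtain necessary and sufficient conditions.

The problem is solvable for all loads, all compatible constraint data, all sets of closed unilateral contacts and both orientations of sliding at each bilateral contact, if and only if an explicit homogeneous system has no non-zero solution. The resulting friction threshold is positive exactly when the mass matrix is positive definite on the velocities allowed by the bilateral constraints. The acceleration and the reactions at the frictional contacts are unique for all data if and only if no frictional contact takes part in a self-stress and finitely many determinants are positive. Sufficient conditions for existence follow when some contacts stick, with the exact three-dimensional friction cone.

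## 1 Introduction

We consider mechanical systems with finitely many degrees of freedom, whose joints (bilateral constraints) and unilateral contacts obey Coulomb's law. The *contact problem* asks for the acceleration and the reactions when the position and the velocity are known. Since Painlevé it has been known that sliding friction may leave this problem with no solution, or with several [4]. One would like to know exactly which friction coefficients exclude each event. The question also arises for redundant constraints, which occur already for a box lying on a plane, and for singular mass matrices, which come with redundant coordinates.

Without friction, both degeneracies are treated in [2, 9]. With sliding friction, Blumentals, Brogliato and Bertails-Descoubes [1] prove existence and uniqueness under explicit upper bounds on the coefficients. They do so for bilateral, unilateral and mixed constraints [1, Propositions 10, 13 and 14]. Their proofs perturb the frictionless problem and assume independent constraints and a positive definite mass matrix.

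Under these two assumptions, exact criteria are available from matrix theory. Unique solvability is a P-matrix property [11, 17]. In the bilateral case it is related to regular interval matrices [14] and to the sign-real spectral radius [16]. In the unilateral case, solvability of all subproblems is the completely-Q property characterized by Cottle [6]. The bilateral problem is an absolute value equation, for which further solvability results are given in [13] and, for rectangular matrices, in [5, 19].

Pang and Trinkle [12] prove existence under a feasibility condition when all contacts are unilateral and sticking. When some contacts slide, small friction and a full-rank Jacobian are used in [18]. For redundant joints, Frączek and Wojtyra [8] relate uniqueness of the motion to uniqueness of the reactions in the frictional joints. Redundant mixed constraints with a singular mass matrix are studied in [3], for the mode in which all contacts stick. We know of no exact criterion for the sliding problem in that generality.

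Our goal is to provide such criteria, with no rank assumption.

- Proposition 1 characterizes solvability for all loads, compatible constraint data, closed sets of contacts and bilateral sliding orientations. Corollary 1 gives the corresponding friction threshold, and shows that redundancy never makes it vanish.
- Proposition 2 characterizes existence and uniqueness for all data, at given coefficients and sliding directions. It replaces the sufficient condition of [1, Proposition 14] by an exact one.
- Proposition 3 shows that, for time-invariant constraints and coefficients ranging over a box, asking only for a unique acceleration leads to the same criterion.
- Proposition 4 gives sufficient conditions for existence when sliding and sticking contacts coexist.

The necessity statements concern all data at once. For one particular load and velocity, the conditions are only sufficient.

### 1.1 The contact problem with sliding friction

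The state $(q,\dot q)$ and the time are fixed and omitted from the notation. The mass matrix $M=M^T\succeq0$ has size $n$. The $m$ contacts are indexed by $\mathcal I=\mathcal I_b\cup\mathcal I_u$ (bilateral and unilateral).

Contact $i$ has a constraint gradient $N_i\in\mathbb R^n$, a friction coefficient $\mu_i\ge0$, and a tangential operator $H_i$ with one or two columns. Its sliding direction is $\xi_i=v_{t,i}/\|v_{t,i}\|$, where $v_{t,i}\neq0$ is the tangential velocity, and we put $t_i=H_i\xi_i$. With $a=\ddot q$, its normal acceleration is
$$w_i(a)=N_i^Ta+b_i,$$
where $b_i$ gathers the terms that depend on velocity and time. All forces other than the reactions form the load $f$.

Let $J\subseteq\mathcal I_u$ be the set of closed unilateral contacts, meaning those with zero gap and zero normal velocity. The problem $\mathrm{CP}(J)$ is to find $a$ and the normal reactions $\lambda_i$ such that
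$$
\begin{cases}
Ma=f+\sum_{i\in\mathcal I_b\cup J}\big(N_i\lambda_i-\mu_it_i|\lambda_i|\big),\\
w_i(a)=0, & i\in\mathcal I_b,\\
0\le\lambda_j\perp w_j(a)\ge0, & j\in J.
\end{cases}\tag{1}
$$
An acceleration $a^*$ is *admissible for $J$* if $w_i(a^*)=0$ on $\mathcal I_b$ and $w_j(a^*)\ge0$ on $J$. The vector $b$ is *compatible with $J$* if such an $a^*$ exists. This is obviously necessary for solvability.

**Organization:** Section 2 collects two facts on frictionless systems. Section 3 contains the results on sliding friction, followed by examples. Sticking contacts are added in Section 4, and Section 5 summarizes. The convex analysis tools are in Appendix A.

### 1.2 Further notations

Norms are Euclidean, and $[d]=\mathrm{diag}(d_i)$. The matrices $N$, $T$ and $H$ collect the $N_i$, $t_i$ and $H_i$. A subscript $K\subseteq\mathcal I$ selects the contacts in $K$. An element of $\ker N$ is a *self-stress*. We fix a set $\mathcal I^\mu$ of *frictional* contacts, outside which $\mu_i=0$.

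We also fix $B\subseteq\mathcal I_b$ such that the columns of $N_B$ form a basis of $\mathrm{Im}\,N_{\mathcal I_b}$. A set $K$ is *basic* if $B\subseteq K\subseteq B\cup\mathcal I_u$ and $N_K$ has full column rank.

For $c\in\mathbb R^m$ let $R(c)=N-T[c]$. For $K$ basic and $\varepsilon\in\mathbb R_+^K$ vanishing on $B$, let
$$
\mathcal A_K(c,\varepsilon)=\begin{pmatrix}M&-R_K(c)\\N_K^T&[\varepsilon]\end{pmatrix},\qquad
\Delta_K(c)=\det\mathcal A_K(c,0).\tag{2}
$$
The function $\Delta_K$ is affine in each $c_i$. Expanding the determinant in the entries $\varepsilon_j$ gives
$$
\det\mathcal A_K(c,\varepsilon)=\sum_{L\subseteq K\setminus B}\Big(\prod_{j\in L}\varepsilon_j\Big)\Delta_{K\setminus L}(c).\tag{3}
$$

## 2 Frictionless systems

The following condition is classical for bilateral constraints without friction [9], [1, Proposition 1]. It is not a standing hypothesis here.

**Assumption 1** $\ker M\cap\ker N_{\mathcal I_b}^T=\{0\}$.

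**Lemma 1** *Under Assumption 1, $\Delta_K(0)>0$ for every basic set $K$.*

**Proof:** If $(\alpha,\kappa)\in\ker\mathcal A_K(0,0)$, then $\alpha^TM\alpha=\alpha^TN_K\kappa=0$. Thus $M\alpha=0$ and $N_{\mathcal I_b}^T\alpha=0$. So $\alpha=0$, and then $\kappa=0$. The matrix is therefore invertible. Its symmetric part is positive semi-definite, so its real eigenvalues are positive, and so is its determinant. ■

**Lemma 2** *For every $\kappa\in\mathbb R^m$ there are a basic set $K$ and a vector $\kappa'$, vanishing outside $K$, such that $N\kappa'=N\kappa$ and $\kappa'_j\kappa_j>0$ for all $j\in K\setminus B$.*

**Proof:** Modulo $\mathrm{Im}\,N_B$, the vector $N\kappa$ is a non-negative combination of the vectors $\mathrm{sgn}(\kappa_j)N_j$ with $j\in\mathcal I_u$ and $\kappa_j\ne0$. By Carathéodory's theorem, it is a positive combination of a subfamily, possibly empty, that is independent modulo $\mathrm{Im}\,N_B$. The remainder is a combination of the columns of $N_B$. ■

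## 3 Systems with sliding Coulomb's friction

### 3.1 Existence of solutions

For each contact, let $\Xi_i$ be a non-empty compact convex subset of the unit ball, with $\Xi_i=-\Xi_i$ if $i\in\mathcal I_b$. Problem (1) makes sense for any $\xi\in\Xi=\prod_i\Xi_i$. Two choices matter:

- *Free directions:* every $\Xi_i$ is the unit ball.
- *Prescribed directions:* $\Xi_j=\{\xi_j\}$ on $\mathcal I_u$, and $\Xi_i$ is the segment from $-\xi_i$ to $\xi_i$ on $\mathcal I_b$.

In both cases the extreme points of $\Xi_i$ are unit vectors. Put
$$\varphi_i(y)=\mu_i\max_{\eta_i\in\Xi_i}\eta_i^TH_i^Ty.$$
For free directions, $\varphi_i(y)=\mu_i\|H_i^Ty\|$.

**Definition 1** *A vector $y\ne0$ is a jamming direction if, for some $J\subseteq\mathcal I_u$,*
$$
\begin{cases}
My=\sum_{i\in\mathcal I_b\cup J}\beta_iN_i &\text{for some }\beta\text{ with }\beta_j\ge0\text{ on }J,\\
|N_i^Ty|\le\varphi_i(y), & i\in\mathcal I_b,\\
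N_j^Ty\le\varphi_j(y), & j\in J.
\end{cases}\tag{4}
$$

Thus $y$ is a response to normal reactions alone, along which the full reactions do no positive work for suitable sliding directions.

**Proposition 1 (Existence, arbitrary ranks)** *Let $M\succeq0$ and let $N$ be arbitrary. The following are equivalent.*

*(i) There is no jamming direction.*

*(ii) $\mathrm{CP}(J)$ is solvable for every $J\subseteq\mathcal I_u$, every $f$, every $b$ compatible with $J$, and every choice of extreme points $\xi_i$ of the sets $\Xi_i$.*

*(iii) There is a constant $C$ with the following property. For all $\xi\in\Xi$, all $f$ and $b$, and every $a^*$ admissible for $\mathcal I_u$, the problem $\mathrm{CP}(\mathcal I_u)$ has a solution with*
$$\|a-a^*\|+\|\lambda\|\le C\|f-Ma^*\|.\tag{5}$$

The proof first drops complementarity and freezes the friction directions, which leaves one linear feasibility problem for each $J$. A solution of (1) is then found as an average of solutions of these problems. The averaging step is of Poincaré–Miranda type, and is akin to Rohn's convex hull argument for linear equations [15].

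Let
$$Z_J=\{a:\ N_i^Ta=0\text{ on }\mathcal I_b,\ N_j^Ta\ge0\text{ on }J\},\qquad r_i(\eta)=N_i-\mu_iH_i\eta_i .$$

**Lemma 3** *Suppose that there is no jamming direction. There is a constant $C$ such that, for every $f$ and $J$, some continuous map $\eta\in\Xi\mapsto(a^J(\eta),\lambda^J(\eta))$ satisfies*
$$
\begin{cases}
Ma^J=f+\sum_{i\in\mathcal I}r_i(\eta)\lambda_i^J,\qquad a^J\in Z_J,\\
\lambda^J_j\ge0\text{ on }J,\qquad\lambda_j^J=0\text{ on }\mathcal I_u\setminus J,\\
\|a^J\|+\|\lambda^J\|\le C\|f\|.
\end{cases}\tag{6}
$$

**Proof:** Fix $J$ and a finite set of generators of the polyhedral cone $Z_J$. Let $A(\eta)$ be the matrix whose columns are:

- the vectors $Mz$, for these generators $z$;
- the vectors $\pm r_i(\eta)$, for $i\in\mathcal I_b$;
- the vectors $-r_j(\eta)$, for $j\in J$.

Suppose that, for some $\eta$, the cone generated by these columns is not $\mathbb R^n$. Then $y^TA(\eta)\ge0$ for some $y\neq0$. The first group of columns gives $(My)^Tz\ge0$ on $Z_J$, which by Farkas' lemma is the first line of (4). The second group gives $N_i^Ty=\mu_i\eta_i^TH_i^Ty$, hence $|N_i^Ty|\le\varphi_i(y)$ by the symmetry of $\Xi_i$. The third gives $N_j^Ty\le\varphi_j(y)$. So $y$ is a jamming direction, a contradiction.

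Lemma 5 in Appendix A now provides a continuous solution $x(\eta)\ge0$ of $A(\eta)x=f$, bounded by a constant times $\|f\|$. Its components define $a^J$ and $\lambda^J$. Since there are finitely many sets $J$, one constant serves for all. ■

**Proof of Proposition 1:** *(i)⇒(iii).* Replace $a$ by $a-a^*$ and $f$ by $f-Ma^*$. We may then assume that $a^*=0$, so that $b_i=0$ on $\mathcal I_b$ and $b_j\ge0$ on $\mathcal I_u$.

For $z\in[0,1]^{\mathcal I_u}$ and $s\in[-1,1]^{\mathcal I_b}$, define
$$\pi_J(z)=\prod_{j\in J}z_j\prod_{j\in\mathcal I_u\setminus J}(1-z_j),\qquad \eta_i=s_i\xi_i\ \text{ on }\mathcal I_b,\qquad\eta_j=\xi_j\ \text{ on }\mathcal I_u .$$
Then $\eta\in\Xi$, and the weights $\pi_J(z)$ are non-negative with sum one. Set
$$(a,\lambda)(z,s)=\sum_{J\subseteq\mathcal I_u}\pi_J(z)\,\big(a^J(\eta),\lambda^J(\eta)\big).$$
This map is continuous and obeys (5). By (6),
$$Ma=f+\sum_ir_i(\eta)\lambda_i,\qquad w_i(a)=0\text{ on }\mathcal I_b,\qquad\lambda_j\ge0\text{ on }\mathcal I_u.\tag{7}$$
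If $z_j=0$, no set of positive weight contains $j$. If $z_j=1$, all of them do. Therefore
$$z_j=0\ \Rightarrow\ \lambda_j=0,\qquad\qquad z_j=1\ \Rightarrow\ N_j^Ta\ge0.\tag{8}$$

By Brouwer's theorem, the map
$$z_j\mapsto\mathrm{proj}_{[0,1]}\big(z_j-w_j(a)\big),\qquad s_i\mapsto\mathrm{proj}_{[-1,1]}(s_i+\lambda_i)$$
has a fixed point. We apply the sign rule (12) of Appendix A at this point.

For $i\in\mathcal I_b$, the rule gives $s_i\lambda_i=|\lambda_i|$. So the first equation of (7) is the first equation of (1). For $j\in\mathcal I_u$ there are three cases.

- If $z_j=0$, then $w_j\ge0$, and $\lambda_j=0$ by (8).
- If $0<z_j<1$, then $w_j=0$.
- If $z_j=1$, then $w_j\le0$, while $w_j\ge b_j\ge0$ by (8). So $w_j=0$.

Hence $(a,\lambda)$ solves $\mathrm{CP}(\mathcal I_u)$.

*(iii)⇒(ii).* Let $a^*$ be admissible for $J$. For $j\in\mathcal I_u\setminus J$, choose $b_j$ so that
$$w_j(a^*)>C\|N_j\|\,\|f-Ma^*\|.$$
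The solution given by (iii) has $w_j(a)>0$, hence $\lambda_j=0$, at these contacts. It therefore solves $\mathrm{CP}(J)$.

*(ii)⇒(i).* Let $y\ne0$ and $J$ satisfy (4). Take $b=0$, $f=-y$, and extreme points $\xi_i$ at which the maxima defining $\varphi_i(y)$ are attained. A solution of $\mathrm{CP}(J)$ would satisfy
$$0\le\sum_{i\in\mathcal I_b\cup J}\beta_iN_i^Ta=y^TMa=y^Tf+\sum_{i\in\mathcal I_b\cup J}\big(\lambda_iN_i^Ty-\varphi_i(y)|\lambda_i|\big)\le y^Tf<0,$$
which is impossible. ■

**Remark 1** The last argument applies to every load with $y^Tf<0$, so a jamming direction certifies an open half-space of inconsistent loads. For prescribed directions, (4) is linear once $J$ and the signs of the bilateral numbers $t_i^Ty$ are fixed. Condition (i) is then decided by finitely many linear programs.

### 3.2 Uniqueness of the acceleration and of the frictional reactions

The directions $\xi_i$ and the coefficients $\mu_i$ are now fixed. Let
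$$\mathcal C=\{c\in\mathbb R^m:\ |c_i|\le\mu_i\text{ on }\mathcal I_b,\ c_j=\mu_j\text{ on }\mathcal I_u\}.$$

**Lemma 4** *A pair $(\alpha,\kappa)$ is the difference of two solutions of $\mathrm{CP}(\mathcal I_u)$, for some $f$ and $b$, if and only if there is $c\in\mathcal C$ with*
$$M\alpha=R(c)\kappa,\qquad N_i^T\alpha=0\text{ on }\mathcal I_b,\qquad\kappa_jN_j^T\alpha\le0\text{ on }\mathcal I_u.\tag{9}$$

**Proof:** Consider two solutions $(a,\lambda)$ and $(a',\lambda')$. On $\mathcal I_b$ one has $|\lambda_i|-|\lambda_i'|=d_i(\lambda_i-\lambda_i')$ with $|d_i|\le1$. On $\mathcal I_u$ one has
$$(\lambda_j-\lambda_j')(w_j-w_j')=-\lambda_jw_j'-\lambda_j'w_j\le0.$$
This gives (9), with $c_i=d_i\mu_i$ on $\mathcal I_b$.

Conversely, assume (9), and take $a=\alpha$ and $a'=0$. On $\mathcal I_b$ write $c_i=d_i\mu_i$ with $|d_i|\le1$, and set
$$b_i=0,\qquad\lambda_i=\tfrac12(d_i|\kappa_i|+\kappa_i),\qquad\lambda'_i=\tfrac12(d_i|\kappa_i|-\kappa_i).$$
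Then $\lambda_i-\lambda'_i=\kappa_i$ and $|\lambda_i|-|\lambda_i'|=d_i\kappa_i$. On $\mathcal I_u$, with $x^\pm=\max(\pm x,0)$, set
$$b_j=(N_j^T\alpha)^-,\qquad\lambda_j=\kappa_j^+,\qquad\lambda_j'=\kappa_j^- .$$
Both pairs satisfy the last two lines of (1). Define $f$ so that $(a',\lambda')$ satisfies the first line. By (9), so does $(a,\lambda)$. ■

Consider the following two conditions.

- **(S)** Every self-stress vanishes on $\mathcal I^\mu$.
- **(D)** $\Delta_K(c)>0$ for every basic $K$ and every $c$ with $c_i=\pm\mu_i$ on $\mathcal I_b$ and $c_j=\mu_j$ on $\mathcal I_u$.

Since $\Delta_K$ is affine in each variable, (D) is equivalent to the positivity of every $\Delta_K$ on $\mathcal C$.

**Proposition 2 (Uniqueness, arbitrary ranks)** *Let $M\succeq0$ and let $N$ be arbitrary. The following are equivalent.*

*(i) For every $f$ and every compatible $b$, the problem $\mathrm{CP}(\mathcal I_u)$ is solvable, and $a$ and $(\lambda_i)_{i\in\mathcal I^\mu}$ are unique.*

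*(ii) For all $f$ and $b$, any two solutions of $\mathrm{CP}(\mathcal I_u)$ have the same $a$ and the same $(\lambda_i)_{i\in\mathcal I^\mu}$.*

*(iii) Conditions (S) and (D) hold.*

**Proof:** Clearly (i) implies (ii).

*(ii)⇒(iii).* By Lemma 4, every solution of (9) has $\alpha=0$ and $\kappa=0$ on $\mathcal I^\mu$. It then has $N\kappa=R(c)\kappa=0$. Taking $\kappa=0$ in (9) shows that Assumption 1 holds.

Fix $c\in\mathcal C$, and consider the linear map
$$\ker N^T\times\mathbb R^m\to\mathbb R^n,\qquad(\alpha,\kappa)\mapsto M\alpha-R(c)\kappa.\tag{10}$$
Its kernel has dimension at least $(n-\mathrm{rank}\,N)+m-n=\dim\ker N$. The elements of this kernel solve (9). So they have the form $(0,\kappa)$, with $\kappa$ a self-stress vanishing on $\mathcal I^\mu$. Comparing dimensions gives (S).

Next let $K$ be basic and let $(\alpha,\kappa)\in\ker\mathcal A_K(c,\varepsilon)$. Extend $\kappa$ by zero. The pair solves (9), because $\kappa_jN_j^T\alpha=-\varepsilon_j\kappa_j^2$ on $K\setminus B$. Thus $\alpha=0$ and $N_K\kappa=0$, so $\kappa=0$. Consequently $\det\mathcal A_K(c,\varepsilon)\neq0$ for all $c\in\mathcal C$ and all $\varepsilon$ allowed in (2).

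The function $\Delta_B$ depends only on $c_B$, and is positive at $c_B=0$ by Lemma 1. It is therefore positive on the convex set $\mathcal C$. For a general $K$, take $\varepsilon_j=\tau$ on $K\setminus B$. By (3), the determinant is a polynomial in $\tau$ with leading coefficient $\Delta_B(c)>0$. It has no root in $[0,\infty)$, so its value $\Delta_K(c)$ at $\tau=0$ is positive.

*(iii)⇒(i), uniqueness.* Let $(\alpha,\kappa)$ solve (9), and take $K$ and $\kappa'$ from Lemma 2. The self-stress $\kappa-\kappa'$ vanishes on $\mathcal I^\mu$, so $R(c)\kappa'=R(c)\kappa$. For $j\in K\setminus B$ we can write $N_j^T\alpha=-\varepsilon_j\kappa'_j$ with $\varepsilon_j\ge0$. Then
$$(\alpha,\kappa'_K)\in\ker\mathcal A_K(c,\varepsilon).$$
This matrix is invertible by (3) and (D). Hence $\alpha=0$ and $\kappa'=0$, and $\kappa$ vanishes on $\mathcal I^\mu$.

*(iii)⇒(i), existence.* By Proposition 1, it suffices to exclude a jamming direction $y$ for the prescribed directions. If there is one, Lemma 2 gives $My=N_K\beta$, where $K$ is basic, $K\setminus B\subseteq J$, and $\beta_j>0$ on $K\setminus B$.

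By (4), we can choose $c\in\mathcal C$ such that $(N_i-c_it_i)^Ty=0$ on $B$. We can also write $(N_j-\mu_jt_j)^Ty=-\varepsilon_j\beta_j$ with $\varepsilon_j\ge0$ on $K\setminus B$. Then $(y,-\beta)$ is a non-zero element of $\ker\mathcal A_K(c,\varepsilon)^T$. This contradicts (3) and (D). ■

When $M\succ0$ and the constraints are independent, (S) is automatic and (D) is the determinantal form of the P-matrix criterion [11, 17]. Condition (S) is of the kind used for joints in [8].

### 3.3 Uniqueness of the acceleration alone

One may accept undetermined reactions and ask only for a unique acceleration. For linear complementarity problems, uniqueness of this weaker type goes back to Ingleton [10]. We show that nothing is gained when the coefficients range over a box.

**Assumption 2** $t_i\notin\mathrm{Im}\,N$ for every $i\in\mathcal I^\mu$.

This holds whenever the constraints are time-invariant and all contacts are closed and sliding. Indeed one then has $N^T\dot q=0$, whereas $t_i^T\dot q=\|v_{t,i}\|>0$.

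**Proposition 3** *Let Assumption 2 hold, and let $\bar\mu_i>0$ for $i\in\mathcal I^\mu$. The following are equivalent.*

*(i) For all coefficients $0\le\mu_i<\bar\mu_i$ $(i\in\mathcal I^\mu)$ and all $f$ and $b$, any two solutions of $\mathrm{CP}(\mathcal I_u)$ have the same acceleration.*

*(ii) Condition (S) holds, and (D) holds for all these coefficients.*

*In particular, if (S) fails, then for some arbitrarily small coefficients and some $f$ and $b$ there are two different accelerations.*

**Proof:** Proposition 2 shows that (ii) implies (i). Assume (i), and let $Q$ be the union of the sets $\mathcal C$ over the allowed coefficients. It is a box containing $0$. By Lemma 4, every solution of (9) with $c\in Q$ has $\alpha=0$. In particular Assumption 1 holds.

*Condition (S).* Let $i\in\mathcal I^\mu$, and take $c\in Q$ whose only non-zero entry is $c_i$. An element of the kernel of (10) has $\alpha=0$, hence $N\kappa=c_i\kappa_it_i$. Assumption 2 gives $\kappa_i=0$, and so $N\kappa=0$. This kernel has dimension at least $\dim\ker N$. Hence every self-stress vanishes at $i$.

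*Condition (D).* By Lemma 1 and the convexity of $Q$, it suffices to show that no $\Delta_K$ vanishes on $Q$. Suppose that one does, and choose a zero $c^\circ\in Q$ whose support $S$ has the smallest cardinality $p$. Then $S\subseteq K\cap\mathcal I^\mu$ and $p\ge1$. The points of $Q$ with support exactly $S$ form an open subset of $\mathbb R^S$. Let $\Sigma$ be the zero set of $\Delta_K$ in this open set.

For $c\in\Sigma$, a non-zero element of $\ker\mathcal A_K(c,0)$ solves (9), so it has the form $(0,\kappa)$. Thus
$$N_K\kappa=T_Se,\qquad\text{where }e=(c_i\kappa_i)_{i\in S}.$$
Moreover $\kappa_i\neq0$ for each $i\in S$. Otherwise, setting $c_i=0$ would give a zero of $\Delta_K$ with smaller support. So $e$ is a non-zero element of
$$V=\{e\in\mathbb R^S:\ T_Se\in\mathrm{Im}\,N_K\}.$$
By Assumption 2, $\dim V\le p-1$. If $p=1$, this is already a contradiction.

Let $p\ge2$ and $G=(N_K^TN_K)^{-1}N_K^TT_S$. Then $\kappa=Ge$, and $c_i=e_i/(Ge)_i$ for $i\in S$. These ratios do not change when $e$ is scaled. Hence $\Sigma$ lies in the image, under a smooth map, of an open subset of the unit sphere of $V$. That sphere has dimension at most $p-2$. So every coordinate projection of $\Sigma$ to $\mathbb R^{p-1}$ has Lebesgue measure zero.

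On the other hand, fix $k\in S$. The function $\Delta_K$ is affine in $c_k$ and vanishes at $c^\circ$. By minimality, it does not vanish when $c^\circ_k$ is replaced by $0$. Hence $\partial\Delta_K/\partial c_k\neq0$ at $c^\circ$. Near $c^\circ$, the set $\Sigma$ is therefore a graph over an open set of the other $p-1$ coordinates. This is a contradiction. ■

### 3.4 Exact upper bounds on the friction coefficients

Put $\psi_i(y)=\max\{0,\max_{\eta_i\in\Xi_i}\eta_i^TH_i^Ty\}$ on $\mathcal I^\mu$, and $\psi_i=0$ elsewhere. Define
$$\mu_{\rm ex}=\inf\{\mu\ge0:\ \text{(4), with }\varphi_i=\mu\psi_i,\text{ holds for some }J\text{ and some }y\ne0\},$$
with $\inf\emptyset=+\infty$.

**Corollary 1** *Let $\bar\mu\ge0$. The properties in Proposition 1 hold for all coefficients $\mu_i\in[0,\bar\mu]$ $(i\in\mathcal I^\mu)$ if and only if $\bar\mu<\mu_{\rm ex}$. Moreover, $\mu_{\rm ex}>0$ if and only if Assumption 1 holds.*

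**Proof:** We may normalize $\|y\|=1$. The conditions (4) are closed and there are finitely many sets $J$, so a finite infimum is attained.

If all $\mu_i\le\bar\mu$, then $\varphi_i\le\bar\mu\psi_i$. A jamming direction therefore forces $\mu_{\rm ex}\le\bar\mu$. Conversely, let $y$ attain the infimum. It is a jamming direction for the coefficients $\mu_i=\mu_{\rm ex}$ where $\psi_i(y)>0$, and $\mu_i=0$ elsewhere.

For $\mu=0$, (4) gives $N_{\mathcal I_b}^Ty=0$ and $y^TMy=\sum_i\beta_iN_i^Ty\le0$. So $y\in\ker M\cap\ker N_{\mathcal I_b}^T$. Conversely, every vector of this intersection satisfies (4) with $J=\emptyset$. ■

For fixed directions, let $\mathcal D$ be the set of vectors $d$ with $d_i=\pm1$ on $\mathcal I_b\cap\mathcal I^\mu$, $d_j\in\{0,1\}$ on $\mathcal I_u\cap\mathcal I^\mu$, and $d_i=0$ elsewhere. Let $\mu_{\rm un}$ be the smallest positive root of the polynomials $\tau\mapsto\Delta_K(\tau d)$, for $K$ basic and $d\in\mathcal D$. Set $\mu_{\rm un}=+\infty$ if there is no such root.

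**Corollary 2** *(a) Under Assumption 1 and (S), the properties in Proposition 2 hold for all coefficients in $[0,\bar\mu]$ if and only if $\bar\mu<\mu_{\rm un}$.*

*(b) Let $M\succ0$, and let*
$$\mu_0=\min_{K\text{ basic},\ K\ne\emptyset}\ \frac{\sigma_{\min}(N_K^TM^{-1}N_K)}{\sigma_{\max}(N_K^TM^{-1}H_K)}\in(0,+\infty].$$
*Then $\mu_{\rm ex}\ge\mu_0$, whatever the rank of $N$. Under (S), one also has $\mu_{\rm un}\ge\mu_0$.*

**Proof:** (a) Condition (D) holds for all these coefficients exactly when every $\Delta_K$ is positive on the box with vertices $\bar\mu d$, $d\in\mathcal D$. If $\bar\mu<\mu_{\rm un}$, Lemma 1 gives positivity at the vertices, hence on the box. Otherwise the box contains a zero of some $\Delta_K$.

(b) Write $A_K=N_K^TM^{-1}N_K$. Let $y\ne0$ satisfy (4) with $\varphi_i=\mu\psi_i$. By Lemma 2, $y=M^{-1}N_K\beta$ with $K$ basic, $K\setminus B\subseteq J$ and $\beta_j>0$ on $K\setminus B$. Then
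$$\sigma_{\min}(A_K)\|\beta\|^2\le\sum_{i\in K}\beta_iN_i^Ty\le\mu\sum_{i\in K}|\beta_i|\,\|H_i^Ty\|\le\mu\,\sigma_{\max}(N_K^TM^{-1}H_K)\|\beta\|^2 .$$
So $\mu\ge\mu_0$.

Next, the Schur complement formula gives
$$\Delta_K(\tau d)=\det M\cdot\det\big(A_K-\tau N_K^TM^{-1}T_K[d_K]\big).$$
Since $\|N_K^TM^{-1}T_K[d_K]\|\le\|N_K^TM^{-1}H_K\|$, this does not vanish for $0\le\tau<\mu_0$. ■

For independent constraints, the minimum defining $\mu_0$ is attained at $K=\mathcal I$. The singular value bound proved in [1] for purely bilateral or purely unilateral systems thus holds unchanged for mixed ones.

### 3.5 Examples

**A rod with one bilateral and one unilateral contact.** Take the rod of [1, Figure 1(c)], with unit mass, length $l$ and angle $\theta\in(0,\pi/2)$. Both tips are frictional and slide in the direction $\xi=\pm1$. Contact 1 is bilateral and contact 2 is unilateral. One has $M=\mathrm{diag}(1,1,l^2/12)$ and
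$$N_{1,2}=(0,\pm1,-\tfrac l2\cos\theta)^T,\qquad t_{1,2}=\xi\,(1,0,\pm\tfrac l2\sin\theta)^T .$$
Up to the factor $\det M$, the two determinants are
$$\Delta_{\{1\}}=1+3\cos^2\theta+3\xi c_1\sin\theta\cos\theta,\qquad\Delta_{\{1,2\}}=12\cos^2\theta+6\xi(c_1-c_2)\sin\theta\cos\theta .$$
By Proposition 2, the problem is uniquely solvable for all data if and only if
$$\mu_1<\frac{1+3\cos^2\theta}{3\sin\theta\cos\theta}\qquad\text{and}\qquad\mu_1+\xi\mu_2<2\cot\theta .$$
For $\xi=-1$ this region contains arbitrarily large values of $\mu_2$.

**A planar body on two close supports.** Take $M=I$ and unilateral contacts at the points $(\pm\delta,-1)$, with $0<\delta\le1$, both sliding to the right. Then $N_{1,2}=(0,1,\pm\delta)^T$ and $t_1=t_2=(1,0,1)^T$. The bound of [1, Proposition 13] equals $\delta$.

The non-constant determinants are
$$1+\delta^2-\delta c_1,\qquad1+\delta^2+\delta c_2,\qquad4\delta^2-2\delta(c_1-c_2),$$
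so $\mu_{\rm un}=2\delta$.

In (4) we may scale $y$ to $(0,1,x)^T$ with $|x|\le\delta$. The inequalities force $x>0$, hence $1\in J$ and $1+\delta x\le\mu x$. The best choice is $x=\delta$, so $\mu_{\rm ex}=\delta+1/\delta$. Even for independent constraints, the ratio of the existence threshold to the earlier bound is therefore unbounded.

**A cube on its four lower corners.** Take a homogeneous cube of unit mass and edge $2$, whose moment of inertia is $2/3$. The contacts are at $(p_j,-1)$ with $p_j\in\{\pm1\}^2$. The four gradients have rank three, so the friction bounds of [1] do not apply. Alternating reactions form a self-stress. By Proposition 3, when the four corners slide, no positive bound on the coefficients ensures a unique acceleration for all data.

We compute $\mu_{\rm ex}$ for free directions. In (4), normalize $\sum_j\beta_j=1$ and put $x=\sum_j\beta_jp_j$. Then $N_j^Ty=1+\frac32x^Tp_j$ and $H_j^Ty=\frac32x$. So (4) reads
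$$\tfrac23+x^Tp_j\le\mu\|x\|\quad\text{for all }j\in J .$$
This excludes $x=0$. By symmetry, assume $1\ge x_1\ge x_2\ge0$. The corner $(1,1)$ must belong to $J$, for otherwise $x_1+x_2\le0$. Since $\|x\|\le x_1+x_2/2$,
$$\mu\|x\|\ge\tfrac23+x_1+x_2\ge\tfrac53\|x\| .$$
The value $\mu=5/3$ is attained with $x=(1,0)$ and all four corners in $J$. Thus $\mu_{\rm ex}=5/3$, which is below the value $4\sqrt2/3$ for a single corner.

If all four coefficients are below $5/3$, the problem is solvable for every load and every sliding motion, spinning included. If they equal $5/3$, Remark 1 shows that a translation parallel to an edge, under gravity alone, has no solution.

## 4 Systems with sliding and sticking contacts

Let $\mathcal I_s\subseteq\mathcal I$ be a set of contacts with zero tangential velocity. For $k\in\mathcal I_s$, the term $-\mu_kt_k|\lambda_k|$ in (1) is replaced by $H_k\lambda_{t,k}$. Coulomb's law is imposed on the tangential acceleration $u_k(a)=H_k^Ta+b_{t,k}$, as in [12]:
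$$\|\lambda_{t,k}\|\le\mu_k|\lambda_k|,\qquad u_k\ne0\ \Rightarrow\ \lambda_{t,k}=-\mu_k|\lambda_k|\frac{u_k}{\|u_k\|}.\tag{11}$$
We take $J=\mathcal I_u$. This is no loss, since removing unilateral contacts creates no jamming direction.

The *augmented system* is obtained by making the contacts in $\mathcal I_s$ frictionless and adding, for each column $h$ of each $H_k$ with $k\in\mathcal I_s$, two frictionless unilateral contacts with gradients $h$ and $-h$.

**Proposition 4** *Let $M\succeq0$, let $N$ and $f$ be arbitrary, and let $\xi_i\in\Xi_i$ at the sliding contacts. The problem (1), (11) is solvable in each of the following cases.*

*(a) The set $\Xi_k$ is the unit ball for every $k\in\mathcal I_s$, there is no jamming direction, and $b$ is compatible. The vectors $b_{t,k}$ are arbitrary.*

*(b) The augmented system has no jamming direction, and some admissible $a^*$ satisfies $u_k(a^*)=0$ for every $k\in\mathcal I_s$. The coefficients $\mu_k\ge0$, $k\in\mathcal I_s$, are arbitrary.*

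**Proof:** Both parts extend the fixed point construction in the proof of Proposition 1, after the same shift to $a^*=0$.

(a) Add the vectors $\xi_k$, $k\in\mathcal I_s$, to the fixed point variables, with the update
$$\xi_k\mapsto\mathrm{proj}_{\Xi_k}\big(\xi_k+u_k(a)\big).$$
The whole map is continuous by Lemma 3. At a fixed point, (1) holds as before. In addition, $u_k$ lies in the normal cone to the unit ball at $\xi_k$, so $\xi_k=u_k/\|u_k\|$ whenever $u_k\ne0$. Hence $\lambda_{t,k}=-\mu_k|\lambda_k|\xi_k$ satisfies (11).

(b) After the shift, $b_{t,k}=0$. Build the averaged map $(a,\lambda)$ for the augmented system. For each added pair of contacts use one variable $\zeta_h\in[0,1]$, and set $z_h=\zeta_h$ and $z_{-h}=1-\zeta_h$. Define the component of $\lambda_{t,k}$ associated with $h$ to be $\lambda_h-\lambda_{-h}$.

By (7) and (8), the $h$-components of $\lambda_{t,k}$ and of $u_k$ are both non-negative when $\zeta_h=1$. They are both non-positive when $\zeta_h=0$.

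Let $P_k$ be the projection on the ball of centre $0$ and radius $\mu_k|\lambda_k|$, and set
$$\Phi_k=\lambda_{t,k}-P_k(\lambda_{t,k}-u_k).$$
This is a continuous function of the fixed point variables, and (11) is equivalent to $\Phi_k=0$. The projection multiplies its argument by some $\theta\in[0,1]$, so
$$\Phi_k=(1-\theta)\lambda_{t,k}+\theta u_k .$$
Its $h$-component $\Phi_h$ is therefore non-negative when $\zeta_h=1$, and non-positive when $\zeta_h=0$.

Use the update $\zeta_h\mapsto\mathrm{proj}_{[0,1]}(\zeta_h-\Phi_h)$, and keep the earlier updates for the original contacts. At a fixed point, the normal conditions and the sliding law hold as before. The signs just found, together with (12), force $\Phi_h=0$ for every $h$. ■

The augmented system has the same $M$ and the same bilateral constraints as the original one. By Corollary 1, Assumption 1 therefore yields a positive bound on the *sliding* coefficients below which it has no jamming direction. This bound does not depend on the sticking coefficients. We do not claim that the condition in (b) is necessary.

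## 5 Recapitulation

For sliding contacts, existence and uniqueness are governed by different conditions.

- Existence, in the uniform sense of Proposition 1, is equivalent to the absence of jamming directions. Its threshold $\mu_{\rm ex}$ is positive exactly under Assumption 1, however redundant the constraints are. For free directions, Proposition 4(a) shows that the same threshold covers every pattern of sticking and sliding.
- Uniqueness of the acceleration and of the frictional reactions, for all data, is equivalent to (S) and (D), and it implies existence for compatible data. Under Assumption 1 and (S), its threshold is $\mu_{\rm un}$.
- If a frictional contact takes part in a self-stress and Assumption 2 holds, no positive bound on the coefficients guarantees a unique acceleration for all data.

The exact criteria involve subsets of contacts and sign patterns, so their direct evaluation may take a time exponential in $m$.

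## A Some convex analysis tools

We use the following standard facts (see for instance [7]).

- A polyhedral cone is finitely generated. A finitely generated cone other than $\mathbb R^n$ lies in a closed half-space through the origin.
- *Farkas' lemma:* the vectors having a non-negative scalar product with all of $\{z:E^Tz=0,\ F^Tz\ge0\}$ are the vectors $E\alpha+F\beta$ with $\beta\ge0$.
- *Carathéodory's theorem:* a non-negative combination of vectors is a positive combination of a linearly independent subfamily.
- *Brouwer's theorem:* a continuous map of a non-empty compact convex subset of a Euclidean space into itself has a fixed point.

If $\alpha<\beta$ and $x=\mathrm{proj}_{[\alpha,\beta]}(x-\Phi)$, then
$$\Phi\ge0\ \text{ if }x=\alpha,\qquad\Phi=0\ \text{ if }\alpha<x<\beta,\qquad\Phi\le0\ \text{ if }x=\beta.\tag{12}$$

**Lemma 5** *Let $X$ be a compact metric space. Let $A:X\to\mathbb R^{n\times k}$ be continuous, with $A(\eta)\mathbb R^k_+=\mathbb R^n$ for all $\eta$. There is a constant $C$ such that, for every $f$, some continuous map $x:X\to\mathbb R^k_+$ satisfies $A(\eta)x(\eta)=f$ and $\|x(\eta)\|\le C\|f\|$.*

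**Proof:** Each $A(\eta)$ has full row rank, so $A^\dagger=A^T(AA^T)^{-1}$ is continuous. Let $\mathbf 1=(1,\dots,1)^T$. Given $\eta_0$, choose $x_0\ge0$ with $A(\eta_0)x_0=-2A(\eta_0)\mathbf 1$. The vector
$$\big(I-A^\dagger(\eta)A(\eta)\big)(x_0+2\cdot\mathbf 1)$$
lies in $\ker A(\eta)$. It equals $x_0+2\cdot\mathbf 1$ at $\eta_0$, so it is at least $\mathbf 1$ componentwise near $\eta_0$.

A finite partition of unity combines these local maps into a continuous map $p$ with $p(\eta)\in\ker A(\eta)$ and $p(\eta)\ge\mathbf 1$ on $X$. Then
$$x(\eta)=A^\dagger(\eta)f+\|A^\dagger(\eta)f\|\,p(\eta)$$
is non-negative and solves $A(\eta)x=f$. The bound follows from the compactness of $X$. ■
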